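\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PP}{\mathcal{P}_2(\mathbb{R}^n)}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On the dimension-free quadratic convergence of Newton's method\\ on the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Newton's method, defined by the exponential map and the Levi-Civita connection, on the Wasserstein space over $\R^n$. The vector fields are of McKean--Vlasov type and include the gradient of the relative entropy. Near a singularity with nonsingular covariant derivative, the method is shown to be well defined and to converge quadratically in a norm on log-densities and superlinearly in the Wasserstein distance. Neither the radius of the neighborhood nor the constants of convergence depend on $n$. For monotone interactions, a path-following version converges globally. An example shows that the neighborhood cannot be replaced by a ball of the Riemannian distance.
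\end{abstract}

\section{Introduction}

Sampling from a Gibbs distribution, training a wide two-layer network with noise, and computing the equilibria of interacting particles all amount to finding a singularity of a vector field on a space of probability measures. The relevant geometry is that of the Wasserstein space $\PP$, regarded as an infinite dimensional Riemannian manifold \cite{JKO,Otto,OV,AGS}. For a measure $\mu$ with density $\rho$, the vector field is
\begin{equation}\label{eq:X}
X(\mu)=\nabla f_\mu,\qquad f_\mu:=\log\rho+V_\mu,\qquad V_\mu(x):=\int K(x,y)\,d\mu(y).
\end{equation}
If $K(x,y)=V(x)$, this is the gradient of the entropy relative to $\pi\propto e^{-V}$. In general $X$ need not be the gradient of a functional, and its singularities are not explicit. First-order methods for these problems are well understood. Under convexity assumptions, the gradient flow and its proximal discretizations converge at linear rates; see \cite{OV,SKL,NWS,Chizat}. Since $n$ is large in applications, the most useful estimates are those that do not depend on $n$.

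Newton's method is the natural candidate for a faster rate. On a finite dimensional Riemannian manifold, Fernandes, Ferreira and Yuan \cite{FFY} proved that it converges superlinearly in the Riemannian distance as soon as the covariant derivative is continuous and nonsingular at the singularity. They asked for an extension to infinite dimension. Such theorems are available on Banach manifolds with differentiable retractions \cite{WS}, and under Lipschitz conditions in the Riemannian norm \cite{Schulz}; see also \cite{RW}, and \cite{ZPS} for first-order optimization with weak metrics. These results do not cover \eqref{eq:X}. The covariant derivative of $X$ is unbounded in the Riemannian norm, and the derivative of $\log\rho$ along a geodesic is one order less regular than $\log\rho$.

Newton-type methods for probability measures were proposed by Detommaso et al.\ \cite{SVN}. The Wasserstein Newton method is due to Wang and Li \cite{WL}, whose rate analysis is conditional on bounds for the covariant derivatives of the objective in the Riemannian norm. Convergence theorems are also known for the different problem of solving a fixed Monge--Amp\`ere equation by a damped Newton method \cite{LR,KMT}, with constants depending on the dimension. To our knowledge, no convergence theorem with verifiable hypotheses has been proved for Newton's method applied to \eqref{eq:X}, even for a Gaussian target.

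We prove such a theorem, and it is free of the dimension. Let $\pi$ be a singularity with nonsingular covariant derivative, and let $e(\mu)$ be the norm \eqref{eq:norm} of $\log(d\mu/d\pi)$. Under assumptions (A1) and (A2) below, Theorem~\ref{th:local} gives $\delta$ and $C$, independent of $n$, such that $e(\mu_0)\le\delta$ implies
$$
e(\mu_{k+1})\le C\,e(\mu_k)^2,\qquad W_2(\mu_{k+1},\pi)\le 2^{-2^k}\,W_2(\mu_k,\pi).
$$
The measure $\pi$ need not be log-concave or a stable equilibrium. For monotone interactions, Theorem~\ref{th:global} removes the need for a good starting point. For instance, the optimal measure of a regularized two-layer network is reached from a Gaussian, to accuracy $\varepsilon$, in $O(1)+\log_2\log_2(1/\varepsilon)$ Newton steps in every dimension. On the other hand, Proposition~\ref{pr:counter} shows that the literal statement of \cite{FFY}, with a metric ball as the neighborhood, is false on $\PP$.

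The Newton equation is of fourth order and has unbounded coefficients. We reduce it to two Poisson equations whose data involve no trace and no unbounded coefficient. These are solved by Schauder estimates in Hilbert--Schmidt norms. Estimates of this kind were found by Priola and Zambotti \cite{PZ} for Gaussian semigroups. To obtain them for nonlinear drifts we combine Bernstein's method, in the form familiar from \cite{BGL}, with the semigroup approach of Lunardi \cite{Lunardi} and the contraction theorem of Eberle \cite{Eberle}. Related semigroup bounds are used for other purposes in \cite{GDVM,FMS}.

Section 2 fixes the notation and collects auxiliary facts. Section 3 contains the convergence analysis and the counterexample. Section 4 discusses the scope of the results.

\section{Basic definitions and auxiliary results}

For a vector, matrix or tensor $A$, we write $|A|$ for the Euclidean norm of the array of its entries, that is, its {\it Hilbert--Schmidt norm}, and $\langle\cdot,\cdot\rangle$ for the associated inner product. For a tensor field $G$ on $\R^n$, set
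$$
\|G\|_\infty:=\sup_x|G(x)|,\qquad [G]:=\sup_{x\ne y}\frac{|G(x)-G(y)|}{|x-y|^{1/2}},\qquad \|G\|_{1/2}:=\|G\|_\infty+[G].
$$
Let $G\cdot H$ denote a contraction of some indices of $G$ with indices of $H$, and let $Y:\R^n\to\R^n$ be $2$-Lipschitz. Then
\begin{equation}\label{eq:calc}
\|G\cdot H\|_{1/2}\le\|G\|_{1/2}\|H\|_{1/2},\qquad [G]^2\le2\|G\|_\infty\|\nabla G\|_\infty,\qquad \|G\circ Y\|_{1/2}\le2\|G\|_{1/2}.
\end{equation}
Let $\F$ be the Banach space of $C^2$ functions on $\R^n$, modulo constants, with finite norm
\begin{equation}\label{eq:norm}
\|f\|:=\|\nabla f\|_\infty+\|\nabla^2f\|_{1/2}.
\end{equation}

We assume that $K\in C^5(\R^n\times\R^n)$ and that, for some $\kappa,\Lambda>0$ and $R\ge0$:
\begin{itemize}
\item[(A1)] $|\nabla^jK(p)-\nabla^jK(p')|\le\Lambda|p-p'|$ for all $p,p'\in\R^{2n}$ and $j=1,2,3,4$;
\item[(A2)] $\langle\nabla_xK(x,y)-\nabla_xK(x',y),x-x'\rangle\ge\kappa|x-x'|^2$ for all $y$, whenever $|x-x'|\ge R$.
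\end{itemize}
Examples with constants independent of $n$ are given in Remark~\ref{re:ex}. Let $\V$ be the set of functions of $x$ alone that satisfy (A1) and (A2). For $\mu,\nu\in\PP$, integration against an optimal coupling gives the second of the following two properties:
\begin{equation}\label{eq:VV}
V_\mu\in\V,\qquad \|V_\mu-V_\nu\|\le C\,W_2(\mu,\nu).
\end{equation}
{\it Throughout the paper, $C$ denotes positive constants that depend only on $\kappa$, $\Lambda$, $R$ and, from Lemma~\ref{le:direction} on, on a stated bound for the number $\beta$ defined below. They never depend on $n$.}

Let $V\in\V$ and $j=2,3,4$. As a linear map from $\R^n$ to tensors of order $j-1$, the derivative $\nabla^jV(x)$ has operator norm at most $\Lambda$ and is $\Lambda$-Lipschitz in $x$. Hence its contraction with a tensor field $G$ along one index satisfies
\begin{equation}\label{eq:Vcalc}
|\nabla^jV\cdot G|\le\Lambda|G|,\qquad \|(\nabla^jV\circ Y)\cdot G\|_{1/2}\le C\|G\|_{1/2}.
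\end{equation}

For a probability measure $\mu\propto e^{-U}$, we write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, $\Cov_\mu$ for the covariance and $\sigma_\mu$ for the standard deviation. Thus $\sigma_\mu$ is the norm of $L^2(\mu)/\R$. Put
$$
\dv_\mu Y:=\dv Y-\nabla U\cdot Y,\qquad L_\mu:=\dv_\mu\nabla .
$$
The operator $L_\mu$ acts on tensor fields entry by entry. We call $\mu$ {\it regular} if $U=V-g$ with $V\in\V$ and $\|g\|\le\kappa/2$. A regular measure has Gaussian tails. A cutoff argument therefore gives $\int\dv_\mu Y\,d\mu=0$ whenever $Y$ is $C^1$ and both $Y$ and $\dv_\mu Y$ grow at most polynomially. This justifies the integrations by parts below.

\begin{lemma}\label{le:Eberle}
Let $\mu$ be regular, let $P_t$ be the diffusion semigroup generated by $L_\mu$, and let $h$ be Lipschitz. Then $\Lip(P_th)\le Ce^{-t/C}\Lip(h)$. Consequently:
\begin{itemize}
\item[i)] the function $L_\mu^{-1}h:=-\int_0^\infty(P_th-\int h\,d\mu)\,dt$ solves $L_\mu\varphi=h-\int h\,d\mu$, and its Lipschitz constant is at most $C\Lip(h)$;
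\item[ii)] $\sigma_\mu(u)\le C\|\nabla u\|_\mu$ for all $u\in H^1(\mu)$.
\end{itemize}
\end{lemma}
{\it Proof} The product $\langle\nabla U(x)-\nabla U(x'),x-x'\rangle$ is always at least $-(\Lambda+\kappa)|x-x'|^2$, and it is at least $\kappa|x-x'|^2/2$ if $|x-x'|\ge R$. Under these two conditions, Eberle's theorem \cite{Eberle} states that $W_1(\delta_xP_t,\delta_{x'}P_t)\le Ce^{-t/C}|x-x'|$, with $C$ depending only on $\kappa,\Lambda,R$. This is the first assertion, and item i follows by integration in $t$.

It also follows that $\sigma_\mu(P_th)=O(e^{-t/C})$ for a dense set of $h\in L^2(\mu)$. By the spectral theorem, the spectrum of $-L_\mu$ on $L^2(\mu)/\R$ lies in $[1/C,\infty)$, which gives item ii. \qed

\medskip
The interaction enters through the operator $(\K_\mu u)(x):=\Cov_\mu(K(x,\cdot),u)$. We denote by $\beta(\mu)$ the norm of $(I+\K_\mu)^{-1}$ on $L^2(\mu)/\R$, with $\beta(\mu)=\infty$ if there is no inverse. For the relative entropy, $\K_\mu=0$ and $\beta(\mu)=1$.

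\begin{lemma}\label{le:K}
Let $\mu$ and $\nu$ be regular. Then:
\begin{itemize}
\item[i)] $\|\K_\mu u\|\le C\sigma_\mu(u)$, and $\K_\mu$ is compact on $L^2(\mu)/\R$;
\item[ii)] $I+\K_\mu$ is invertible on $L^2(\mu)/\R$ if and only if it is invertible on $\F$, and if one inverse has norm $b$, then the other has norm at most $1+Cb$;
\item[iii)] $\|(\K_\mu-\K_\nu)h\|\le C\,W_2(\mu,\nu)\|h\|$ for all $h\in\F$.
\end{itemize}
\end{lemma}
{\it Proof} Fix $x$, an order $j\in\{1,2,3\}$ and a tensor $A$ with $|A|=1$. The function $a(y)=\langle A,\nabla_x^jK(x,y)\rangle$ is $\Lambda$-Lipschitz, so $\sigma_\mu(a)\le C$. Since $\langle A,\nabla^j\K_\mu u(x)\rangle=\Cov_\mu(a,u)$, the bound in item i follows from \eqref{eq:calc}. The inclusion $\F\to L^2(\mu)/\R$ has norm at most $C$ by Lemma~\ref{le:Eberle}. It is compact by the Arzel\`a--Ascoli theorem and dominated convergence.

By item i, the kernel of $I+\K_\mu$ in $L^2(\mu)/\R$ lies in $\F$. Item ii then follows from the formulas
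$$
(I+\K_\mu)^{-1}=I-\K_\mu(I+\K_\mu)^{-1}=I-(I+\K_\mu)^{-1}\K_\mu .
$$
Finally, if $(Y,Y')$ is an optimal coupling of $\mu$ and $\nu$, then
$$
\Cov_\mu(a,h)-\Cov_\nu(a,h)=\Cov\big(a(Y)-a(Y'),h(Y)\big)+\Cov\big(a(Y'),h(Y)-h(Y')\big).
$$
The Cauchy--Schwarz inequality and Lemma~\ref{le:Eberle} give item iii. \qed

\medskip
We now recall the Riemannian structure of $\PP$; see \cite{AGS,Lott,Gigli}. The {\it tangent space} $T_\mu$ is the closure of $\{\nabla\psi:\psi\in C_c^\infty\}$ in $L^2(\mu;\R^n)$, and $\Pi_\mu$ is the orthogonal projection onto it. The {\it exponential map} is $\exp_\mu v=(\mathrm{id}+v)_\#\mu$. If $\mathrm{id}+v$ is the gradient of a convex function, then $t\mapsto\exp_\mu(tv)$ is a minimizing geodesic on $[0,1]$, and $W_2(\mu,\exp_\mu v)=\|v\|_\mu$. The {\it covariant derivative} of a tangent field $\xi_t$ along a curve with velocity $v$ is $\Pi_\mu(\partial_t\xi_t+\nabla\xi_t\,v)$.

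Along $\exp_\mu(t\nabla\varphi)$, the derivative of $\log\rho$ at $t=0$ is $-L_\mu\varphi$, and that of $V_\mu$ is
\begin{equation}\label{eq:z}
z:=\int\nabla_yK(\cdot,y)\cdot\nabla\varphi(y)\,d\mu(y)=-\K_\mu L_\mu\varphi .
\end{equation}
Thus, when $f_\mu\in\F$, the covariant derivative of $X$ is the operator
\begin{equation}\label{eq:cov}
\nabla X(\mu)\nabla\varphi=-\nabla(I+\K_\mu)L_\mu\varphi+\Pi_\mu(\nabla^2f_\mu\nabla\varphi).
\end{equation}
It is defined for $\varphi$ in the domain of the self-adjoint operator $L_\mu$ with $L_\mu\varphi\in H^1(\mu)$. If $K(x,y)=V(x)$, Bochner's formula turns \eqref{eq:cov} into the familiar Hessian of the relative entropy \cite{OV},
\begin{equation}\label{eq:hess}
\int\nabla\varphi\cdot\nabla X(\mu)\nabla\varphi\,d\mu=\int\big(|\nabla^2\varphi|^2+\nabla\varphi\cdot\nabla^2V\nabla\varphi\big)\,d\mu .
\end{equation}

\begin{remark}\label{re:nonsing}
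A singularity of $X$ is a measure $\pi\in\PP$ with $\pi\propto e^{-V_\pi}$. It is regular, and $\nabla X(\pi)\nabla\varphi=-\nabla(I+\K_\pi)L_\pi\varphi$. We call $\nabla X(\pi)$ nonsingular if it is injective. By Lemmas~\ref{le:Eberle} and \ref{le:K} and the Fredholm alternative, this is equivalent to $\beta(\pi)<\infty$.
\end{remark}

\section{Quadratic convergence of Newton's method}

Newton's method for the equation $X(\mu)=0$ is the iteration
\begin{equation}\label{eq:NM}
\mu_{k+1}=N_X(\mu_k),\qquad N_X(\mu):=\exp_\mu\big(-\nabla X(\mu)^{-1}X(\mu)\big).
\end{equation}
We first prove two linear estimates. We then use them to solve the Newton equation and to estimate one step of \eqref{eq:NM}.

\begin{lemma}\label{le:resolvent}
Let $V\in\V$, let $P_t$ be the semigroup of $L=\Delta-\nabla V\cdot\nabla$, and let $G$ be a bounded continuous tensor field. Put $w=\int_0^\infty e^{-t}P_tG\,dt$. Then:
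\begin{itemize}
\item[i)] $\|\nabla w\|_{1/2}\le C\|G\|_\infty$;
\item[ii)] if $G$ is scalar, then $\|\nabla^2w\|_{1/2}\le C\|G\|_{1/2}$.
\end{itemize}
Moreover, every bounded $C^2$ solution of $u-Lu=G$ coincides with $w$.
\end{lemma}
{\it Proof} The last assertion follows from It\^o's formula. Let $g$ be a bounded smooth function with bounded derivatives, and let $u=P_tg$. The noise is additive and the drift has bounded derivatives of orders $1$ to $4$. Differentiating the stochastic flow therefore shows that $\nabla^ju$ is bounded and continuous on $[0,1]\times\R^n$ for $j\le3$. By interior regularity, $u$ is $C^5$ in $x$ for $t>0$.

Put $E_j=(\partial_t-L)\nabla^ju$. Then $E_0=0$. For $1\le j\le3$, the tensor $-E_j$ is a sum of at most seven one-index contractions $\nabla^{l+1}V\cdot\nabla^{j-l+1}u$ with $1\le l\le j$. By \eqref{eq:Vcalc},
$$
(\partial_t-L)|\nabla^ju|^2=-2|\nabla^{j+1}u|^2+2\langle E_j,\nabla^ju\rangle\le-2|\nabla^{j+1}u|^2+C\sum_{l=1}^j|\nabla^lu|^2 .
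$$
For $i\in\{0,1\}$, define
$$
\Phi_i:=\sum_{j=i}^3\frac{t^{j-i}}{(j-i)!}\,|\nabla^ju|^2 .
$$
The terms produced by differentiating the powers of $t$ are absorbed by the negative terms above. Thus $(\partial_t-L)\Phi_i\le C\Phi_i$ for $0<t\le1$. Since $\Phi_i$ is bounded, It\^o's formula gives $\Phi_i\le CP_t(|\nabla^ig|^2)$.

For $i=0$, we sum this pointwise inequality over the entries of a tensor field. After mollification we obtain, for bounded continuous $G$, bounded Lipschitz scalar $g$, $0<t\le1$ and $j=1,2,3$,
\begin{equation}\label{eq:smooth}
\|\nabla^jP_tG\|_\infty\le Ct^{-j/2}\|G\|_\infty,\qquad \|\nabla^jP_tg\|_\infty\le Ct^{-(j-1)/2}\Lip(g).
\end{equation}
For $t\ge1$, the semigroup property gives $\|\nabla^jP_tG\|_\infty\le C\|G\|_\infty$. By \eqref{eq:calc}, we have $\|\nabla P_tG\|_{1/2}\le C(1+t^{-3/4})\|G\|_\infty$, and integration proves item i.

Now let $G$ be scalar, and put $G_t(x)=\inf_y\{G(y)+[G]t^{-1/4}|x-y|\}$. Then
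$$
\Lip(G_t)\le[G]t^{-1/4},\qquad \|G-G_t\|_\infty\le[G]t^{1/4}.
$$
Applying \eqref{eq:smooth} to $G-G_t$ and to $G_t$ gives $\|\nabla^jP_tG\|_\infty\le C[G]t^{1/4-j/2}$ for $t\le1$. The case $j=2$ bounds $\|\nabla^2w\|_\infty$. If $r=|x-y|\le1$, we use $j=2$ for $t\le r^2$ and $j=3$ for $t\ge r^2$, and find
$$
|\nabla^2w(x)-\nabla^2w(y)|\le C\|G\|_{1/2}\Big(\int_0^{r^2}t^{-3/4}dt+r\int_{r^2}^1t^{-5/4}dt+r\Big)\le C\|G\|_{1/2}\,r^{1/2}.
$$
This proves item ii. \qed

\medskip
Item ii was proved only for scalar data. Accordingly, the next lemma controls $\nabla^4\varphi$ as an operator on matrices, and not in the Hilbert--Schmidt norm. This weaker control is what the estimate of a Newton step requires.

\begin{lemma}\label{le:Poisson}
Let $V$ and $L$ be as in Lemma~\ref{le:resolvent}.
\begin{itemize}
\item[i)] For $h\in\F$, put $\varphi=L^{-1}h$, $v=\nabla\varphi$ and $S=\nabla^2\varphi$. Then
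$$
\|v\|_{1/2}+\|Lv\|_{1/2}+\|S\|_{1/2}+\|\nabla S\|_{1/2}+\sup_{|A|\le1}\|\nabla^2\langle A,S\rangle\|_{1/2}\le C\|h\|,
$$
where $A$ ranges over constant matrices.
\item[ii)] There is a linear map $E$ such that, for every scalar $g$ with $\|g\|_{1/2}<\infty$, the function $LEg-g$ is constant and $\|Eg\|\le C\|g\|_{1/2}$.
\end{itemize}
\end{lemma}
{\it Proof} By interior regularity, $\varphi\in C^4$. Differentiating the equation for $\varphi$ gives
$$
Lv=\nabla h+\nabla^2V\,v,\qquad LS=\nabla^2h+\nabla^2V\,S+S\,\nabla^2V+\nabla^3V\cdot v .
$$
Lemma~\ref{le:Eberle} gives $\|v\|_\infty\le C\|h\|$, and so $\|v-Lv\|_\infty\le C\|h\|$. Item i of Lemma~\ref{le:resolvent} now yields $\|S\|_{1/2}\le C\|h\|$. By \eqref{eq:calc} and \eqref{eq:Vcalc}, the same bound holds for $\|v\|_{1/2}$, $\|Lv\|_{1/2}$ and $\|S-LS\|_{1/2}$. Item i of Lemma~\ref{le:resolvent} with $G=S-LS$ bounds $\nabla S$. Item ii of that lemma with $G=\langle A,S-LS\rangle$ bounds the last term.

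For item ii, let $w=\int_0^\infty e^{-t}P_tg\,dt$. Then $w-Lw=g$ and $\|w\|\le C\|g\|_{1/2}$. By item i, the function $Eg:=L^{-1}w-w$ has the required properties. \qed

\medskip
We turn to the Newton equation. The difficulty is the projection in \eqref{eq:cov}, for which we have no dimension-free bound on arbitrary H\"older fields. It will only be applied to fields of the form $\nabla^2\varphi\nabla f$, whose divergence has the special form \eqref{eq:div} below.

\begin{lemma}\label{le:direction}
Given $b>0$, there exists $\delta_1>0$, depending only on $\kappa,\Lambda,R,b$, with the following property. Let $f=f_\mu$ satisfy $\varepsilon:=\|f\|\le\delta_1$, and let $\beta(\mu)\le b$. Then the equation $\nabla X(\mu)v=-X(\mu)$ has a unique solution $v=\nabla\varphi$. With $L=\Delta-\nabla V_\mu\cdot\nabla$ and $z$ as in \eqref{eq:z}, it satisfies:
\begin{itemize}
\item[i)] $\|v\|_\mu\le C\sigma_\mu(f)$;
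\item[ii)] $\varphi=L^{-1}h$ for some $h$ with $\|h\|\le C\varepsilon$;
\item[iii)] $q:=f-h+z$ satisfies $\|q\|\le C\varepsilon^2$ and $\sigma_\mu(q)\le C\varepsilon\|v\|_\mu$.
\end{itemize}
\end{lemma}
{\it Proof} Take $\delta_1\le\min\{1,\kappa/2\}$, so that $\mu$ is regular. Define $p(v)\in H^1(\mu)/\R$ by $\nabla p(v)=\Pi_\mu(\nabla^2f\,v)$. In terms of $u=L_\mu\varphi$, the Newton equation reads
\begin{equation}\label{eq:L2}
(I+\K_\mu)u-p(v)=f\qquad\text{in }L^2(\mu)/\R .
\end{equation}
By item ii of Lemma~\ref{le:Eberle}, each $u\in L^2(\mu)/\R$ determines $v$, and
\begin{equation}\label{eq:p}
\|v\|_\mu\le C\sigma_\mu(u),\qquad \sigma_\mu(p(v))\le C\varepsilon\|v\|_\mu .
\end{equation}
For small $\delta_1$, a Neumann series shows that \eqref{eq:L2} has a unique solution, and that $\sigma_\mu(u)\le2b\,\sigma_\mu(f)$. The equation itself shows that $u\in H^1(\mu)$. This proves existence, uniqueness and item i.

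We next construct a solution in the class of Lemma~\ref{le:Poisson}. For an arbitrary $h\in\F$, let $\varphi,v,S$ be as in that lemma. Since $L_\mu=L+\nabla f\cdot\nabla$, we have $L_\mu v=Lv+S\nabla f$. The product rule gives
\begin{equation}\label{eq:div}
\dv_\mu(S\nabla f)=\langle S,\nabla^2f\rangle+\nabla f\cdot L_\mu v .
\end{equation}
Hence $\|\dv_\mu(S\nabla f)\|_{1/2}\le C\varepsilon\|h\|$. For small $\delta_1$, the equation
$$
q+E(\nabla f\cdot\nabla q)=E\big(\dv_\mu(S\nabla f)\big)
$$
therefore has a solution $q=q(h)\in\F$ that is linear in $h$ and satisfies $\|q(h)\|\le C\varepsilon\|h\|$. Applying $L$, we see that $\dv_\mu(\nabla q-S\nabla f)$ is constant. Integration against $\mu$ shows that the constant is zero, so $\nabla q=\Pi_\mu(S\nabla f)$. Since $\nabla(\nabla f\cdot v)=\nabla^2f\,v+S\nabla f$, it follows that, modulo constants,
\begin{equation}\label{eq:q}
q(h)=\nabla f\cdot v-p(v).
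\end{equation}
Also $L_\mu\varphi=h+\nabla f\cdot v$ modulo constants. Thus \eqref{eq:L2} becomes
\begin{equation}\label{eq:h}
(I+\K_\mu)h+\big[\K_\mu(\nabla f\cdot v)+q(h)\big]=f .
\end{equation}
The bracket is a linear operator of norm at most $C\varepsilon$ on $\F$, and by Lemma~\ref{le:K} the inverse of $I+\K_\mu$ on $\F$ has norm at most $1+Cb$. So, for small $\delta_1$, equation \eqref{eq:h} has a solution with $\|h\|\le C\varepsilon$. By uniqueness, the corresponding $v$ is the Newton direction, which proves item ii.

By \eqref{eq:z}, equation \eqref{eq:h} says that $q(h)=f-h+z$. Item iii now follows from the bound on $\|q(h)\|$, together with \eqref{eq:q} and \eqref{eq:p}. \qed

\medskip
The following lemma estimates the new residual in two norms. The first estimate gives the quadratic rate, and the second gives superlinear convergence in the Riemannian distance.

\begin{lemma}\label{le:step}
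After decreasing $\delta_1$, the following holds under the assumptions of Lemma~\ref{le:direction}. The map $T=\mathrm{id}+v$ is a diffeomorphism and the gradient of a convex function. The measure $\mu^+=N_X(\mu)$ and the function $f^+=f_{\mu^+}$ satisfy
$$
W_2(\mu,\mu^+)=\|v\|_\mu\le C\varepsilon,\qquad \|f^+\|\le C\varepsilon^2,\qquad \sigma_{\mu^+}(f^+)\le C\varepsilon\|v\|_\mu .
$$
\end{lemma}
{\it Proof} All quantities in item i of Lemma~\ref{le:Poisson} are at most $C\varepsilon$, so we may assume that $\|S\|_{1/2}\le1/2$. This gives the assertions about $T$ and $W_2(\mu,\mu^+)$. It also shows that $T^{-1}$ and the maps $T_t=\mathrm{id}+tv$, $0\le t\le1$, are $2$-Lipschitz. The matrix field $M=I-(I+S)^{-1}$ satisfies $\|M\|_{1/2}\le C\varepsilon$.

For a $C^2$ function $g$, we have
$$
\nabla(g\circ T)=(I+S)(\nabla g\circ T),\qquad \nabla^2(g\circ T)=(I+S)(\nabla^2g\circ T)(I+S)+\nabla S\cdot(\nabla g\circ T).
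$$
These identities can be solved for $\nabla g\circ T$ and $\nabla^2g\circ T$ by multiplying by $I-M$. Therefore, by \eqref{eq:calc},
\begin{equation}\label{eq:comp}
C^{-1}\|g\|\le\|g\circ T\|\le C\|g\| .
\end{equation}

Write $V=V_\mu$ and $r=V_{\mu^+}-V-z$. The change of variables formula gives $\log\rho^+\circ T=\log\rho-\log\det(I+S)$. Since $h=\operatorname{tr}S-\nabla V\cdot v$ modulo constants, we obtain, again modulo constants,
\begin{equation}\label{eq:decomp}
f^+\circ T=q+R_1+R_2+R_3+r\circ T,
\end{equation}
where
$$
R_1=V\circ T-V-\nabla V\cdot v,\qquad R_2=\operatorname{tr}S-\log\det(I+S),\qquad R_3=z\circ T-z .
$$
We claim that each term on the right of \eqref{eq:decomp} has norm at most $C\varepsilon^2$ in $\F$, and standard deviation at most $C\varepsilon\|v\|_\mu$ under $\mu$. The lemma then follows from \eqref{eq:comp} and the identity $\sigma_{\mu^+}(f^+)=\sigma_\mu(f^+\circ T)$. For $q$, the claim is item iii of Lemma~\ref{le:direction}.

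{\it The term $R_1$.} Taylor's formula gives $R_1=\int_0^1(1-t)\,v\cdot(\nabla^2V\circ T_t)v\,dt$. Differentiate the integrand once or twice, and expand $\nabla T_t=I+tS$. Each resulting term is a tensor $\nabla^jV\circ T_t$, with $2\le j\le4$, contracted with at least two factors among $v$, $S$ and $\nabla S$. We use \eqref{eq:Vcalc} for one factor and \eqref{eq:calc} for the others, and obtain $\|R_1\|\le C\varepsilon^2$. Moreover, $|R_1|\le\Lambda|v|^2\le C\varepsilon|v|$ pointwise.

{\it The term $R_2$.} We have $\partial_jM=(I-M)(\partial_jS)(I-M)$, so $\|\nabla M\|_{1/2}\le C\varepsilon$. Furthermore,
$$
\partial_iR_2=\langle M,\partial_iS\rangle,\qquad \partial_i\partial_jR_2=\langle\partial_jM,\partial_iS\rangle+\langle M,\partial_i\partial_jS\rangle .
$$
By \eqref{eq:calc}, only the last term needs comment. As a matrix indexed by $(i,j)$, it equals $Q(x)M(x)$, where $Q(x)$ is the linear map $A\mapsto\nabla^2\langle A,S\rangle(x)$ on matrices. By Lemma~\ref{le:Poisson}, the operator norms of $Q(x)$ and $Q(x)-Q(y)$ are at most $C\varepsilon$ and $C\varepsilon|x-y|^{1/2}$, respectively. Hence $\|QM\|_{1/2}\le C\varepsilon^2$, and $\|R_2\|\le C\varepsilon^2$.

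For the standard deviation, note that $|R_2|\le|S|^2$ and $\|L_\mu v\|_\infty\le C\varepsilon$. Integration by parts gives
$$
\int|S|^4d\mu=\int|S|^2\langle S,\nabla v\rangle\,d\mu=-\int v\cdot\big(|S|^2L_\mu v+S\nabla|S|^2\big)\,d\mu\le C\varepsilon\int|v|\,|S|^2d\mu .
$$
By the Cauchy--Schwarz inequality, $\|R_2\|_\mu\le\big\||S|^2\big\|_\mu\le C\varepsilon\|v\|_\mu$.

{\it The term $R_3$.} By (A1) and \eqref{eq:z}, $\|\nabla^jz\|_\infty\le\Lambda\|v\|_\infty\le C\varepsilon$ for $1\le j\le4$. Thus $\|\nabla^jz\|_{1/2}\le C\varepsilon$ for $1\le j\le3$. Differentiating $R_3=\int_0^1(\nabla z\circ T_t)\cdot v\,dt$ once and twice, and using \eqref{eq:calc}, gives $\|R_3\|\le C\varepsilon^2$. The same formula gives $|R_3|\le C\varepsilon|v|$.

{\it The term $r\circ T$.} By definition,
$$
r(x)=\int\big[K(x,y+v(y))-K(x,y)-\nabla_yK(x,y)\cdot v(y)\big]\,d\mu(y).
$$
So (A1) yields $\|\nabla^jr\|_\infty\le\Lambda\|v\|_\mu^2$ for $1\le j\le3$. By \eqref{eq:comp}, $\|r\circ T\|\le C\|v\|_\mu^2\le C\varepsilon\|v\|_\mu$. Together with item ii of Lemma~\ref{le:Eberle}, this gives both bounds and proves the claim. \qed

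\medskip
For a singularity $\pi$ of $X$, we measure the error by
$$
e(\mu):=\big\|\log(d\mu/d\pi)\big\| .
$$
The next lemma shows that nonsingularity persists near $\pi$, and that the error and the residual are comparable there.

\begin{lemma}\label{le:near}
Let $\pi$ be a singularity of $X$ with $\nabla X(\pi)$ nonsingular. There exist $\delta_2>0$ and $C$, depending only on $\kappa,\Lambda,R,\beta(\pi)$, such that $e(\mu)\le\delta_2$ implies
$$
W_2(\mu,\pi)\le Ce(\mu),\qquad \beta(\mu)\le C,\qquad C^{-1}e(\mu)\le\|f_\mu\|\le Ce(\mu).
$$
\end{lemma}
{\it Proof} Let $g=\log(d\mu/d\pi)$ and $\delta_2\le\kappa/2$. The measures $\nu_t\propto e^{tg}\pi$, $0\le t\le1$, are regular and satisfy
$$
\partial_t\nu_t=\Big(g-\int g\,d\nu_t\Big)\nu_t=\dv\big(\nu_t\nabla L_{\nu_t}^{-1}g\big).
$$
This is a continuity equation whose velocity is bounded by $C\|g\|$, by Lemma~\ref{le:Eberle}. Hence $W_2(\nu_t,\pi)\le C\|g\|$; see \cite[Theorem 8.3.1]{AGS}.

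By Lemma~\ref{le:K} and Remark~\ref{re:nonsing}, the operators $\K_{\nu_t}-\K_\pi$ and $(I+\K_\pi)^{-1}$ have norms on $\F$ at most $C\|g\|$ and $1+C\beta(\pi)$, respectively. For small $\delta_2$, both $I+\K_\mu$ and $I+\int_0^1\K_{\nu_t}dt$ therefore have inverses of norm at most $C$ on $\F$. The first fact and item ii of Lemma~\ref{le:K} bound $\beta(\mu)$. Finally, $\partial_tV_{\nu_t}=\K_{\nu_t}g$, so that, modulo constants,
$$
f_\mu=g+V_\mu-V_\pi=\Big(I+\int_0^1\K_{\nu_t}\,dt\Big)g .
$$
The last two inequalities of the lemma follow. \qed

\medskip
We can now prove the main result.

\begin{theorem}\label{th:local}
Let $K$ satisfy (A1) and (A2), and let $\pi$ be a singularity of the vector field \eqref{eq:X} with $\nabla X(\pi)$ nonsingular. There exist $\delta>0$ and $C$, depending only on $\kappa$, $\Lambda$, $R$ and $\beta(\pi)$, and not on $n$, with the following property. If $e(\mu_0)\le\delta$, then the Newton sequence \eqref{eq:NM} is well defined, each step follows a minimizing geodesic, and for all $k\ge0$,
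$$
e(\mu_{k+1})\le Ce(\mu_k)^2\le\tfrac12e(\mu_k),\qquad W_2(\mu_{k+1},\pi)\le Ce(\mu_k)\,W_2(\mu_k,\pi)\le2^{-2^k}W_2(\mu_k,\pi).
$$
In particular, $\{\mu_k\}$ converges superlinearly to $\pi$ in the Riemannian distance, and
$$
W_2(\mu_k,\pi)\le2^{1-2^k}\,W_2(\mu_0,\pi).
$$
\end{theorem}
{\it Proof} Let $b$ be the bound on $\beta(\mu)$ given by Lemma~\ref{le:near}. If $e(\mu)\le\delta$ and $\delta$ is small, then Lemmas~\ref{le:direction} and \ref{le:step} apply to $\mu$. Thus $\mu^+=N_X(\mu)$ is defined, and $\|f_{\mu^+}\|\le Ce(\mu)^2$.

Modulo constants, $\log(d\mu^+/d\pi)=f_{\mu^+}-V_{\mu^+}+V_\pi$. By \eqref{eq:VV},
$$
e(\mu^+)\le\|f_{\mu^+}\|+C\big(W_2(\mu^+,\mu)+W_2(\mu,\pi)\big)\le Ce(\mu).
$$
For small $\delta$, the right side is at most $\delta_2$. So Lemma~\ref{le:near} applies to $\mu^+$ and improves this bound to $e(\mu^+)\le C_1e(\mu)^2$. If $C_1\delta\le1/2$, induction shows that the sequence is well defined and that $e(\mu_k)\to0$. By Lemma~\ref{le:near}, $W_2(\mu_k,\pi)\to0$.

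Let $v_k$ be the Newton direction at $\mu_k$, and put $\ell_k=\|v_k\|_{\mu_k}=W_2(\mu_k,\mu_{k+1})$. Item i of Lemma~\ref{le:direction} at $\mu_{k+1}$, followed by Lemma~\ref{le:step} at $\mu_k$, gives
$$
\ell_{k+1}\le C\sigma_{\mu_{k+1}}(f_{\mu_{k+1}})\le C_2\,e(\mu_k)\,\ell_k .
$$
Take $C=\max\{C_1,2C_2\}$ and decrease $\delta$ so that $C\delta\le1/2$. Then $\ell_{k+1}\le\ell_k/4$ for all $k$, and the triangle inequality yields
$$
W_2(\mu_{k+1},\pi)\le\sum_{j>k}\ell_j\le\tfrac43\ell_{k+1},\qquad W_2(\mu_k,\pi)\ge\ell_k-\tfrac43\ell_{k+1}\ge\tfrac23\ell_k .
$$
Hence $W_2(\mu_{k+1},\pi)\le Ce(\mu_k)W_2(\mu_k,\pi)$. Since $Ce(\mu_k)\le(C\delta)^{2^k}\le2^{-2^k}$, the remaining inequalities follow. \qed

\medskip
Lemmas~\ref{le:direction} and \ref{le:step} make no reference to a solution. When $\beta$ is bounded a priori, they can therefore be used along a homotopy, as in interior-point methods \cite{NN}. Call a kernel $W$ {\it monotone} if $\iint W\,d\nu\,d\nu\ge0$ for every finite signed measure $\nu$ with total mass zero and finite second moment. Every function of $x$ alone with at most quadratic growth is monotone.

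\begin{theorem}\label{th:global}
Let $V_0\in\V$, and let $K(x,y)=V_0(x)+W(x,y)$ satisfy (A1) and (A2). Suppose that $W$ is monotone and that $D:=\sup_y\|W(\cdot,y)\|<\infty$. Let $X_t$ be the vector field with kernel $V_0+tW$. Then $X=X_1$ has a unique singularity $\pi$. Moreover, there exist $C$, depending only on $\kappa,\Lambda,R$, and a positive integer $J\le1+CD$ such that the sequence
$$
\mu_0\propto e^{-V_0},\qquad \mu_{k+1}=N_{X_{t_{k+1}}}(\mu_k),\qquad t_k=\min\{1,k/J\},
$$
is well defined and satisfies
$$
e(\mu_{J+m})+W_2(\mu_{J+m},\pi)\le C\,2^{-2^m},\qquad m=0,1,\ldots.
$$
\end{theorem}
{\it Proof} For $0\le t\le1$, the kernel $V_0+tW$ is a convex combination of $V_0$ and $K$, so it satisfies (A1) and (A2). For this kernel and every regular $\mu$, monotonicity gives $\Cov_\mu(\K_\mu u,u)\ge0$. Hence $\beta(\mu)\le1$, and Lemma~\ref{le:step} applies with $b=1$.

Write $f^t_\mu=\log\rho+V_0+t\int W(\cdot,y)\,d\mu(y)$. By Lemma~\ref{le:step}, there are $\delta$ and $C_1$ with $C_1\delta\le1/2$ such that, whenever $\|f^t_\mu\|\le\delta$, the measure $\mu^+=N_{X_t}(\mu)$ is defined and
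$$
\|f^t_{\mu^+}\|\le C_1\|f^t_\mu\|^2\le\delta/2 .
$$
Take $J=\max\{1,\lceil2D/\delta\rceil\}$. We have $\|f^0_{\mu_0}\|=0$ and $\|f^t_\mu-f^s_\mu\|\le D|t-s|$. By induction, the sequence is well defined and $\|f^{t_k}_{\mu_k}\|\le\delta/2$ for all $k$. Since $t_k=1$ for $k\ge J$, it follows that $C_1\|f^1_{\mu_{J+m}}\|\le2^{-2^m}$.

Summing the step lengths in Lemma~\ref{le:step}, we find that $\mu_k$ converges to some $\pi\in\PP$, with $W_2(\mu_{J+m},\pi)\le C2^{-2^m}$. For $\psi\in C_c^\infty$, we have
$$
\int\nabla\psi\,d\mu_k=\int\psi\,\nabla(V_{\mu_k}-f^1_{\mu_k})\,d\mu_k .
$$
By \eqref{eq:VV} we may pass to the limit, and obtain $\nabla\pi+\pi\nabla V_\pi=0$ in the sense of distributions. Thus $\pi\propto e^{-V_\pi}$. The bound on $e$ follows from $e(\mu)\le\|f^1_\mu\|+CW_2(\mu,\pi)$.

If $\pi'$ is another singularity and $\nu=\pi'-\pi$, then
$$
0\le\int\log(d\pi'/d\pi)\,d\nu=-\iint W\,d\nu\,d\nu\le0,
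$$
and so $\pi'=\pi$. \qed

\begin{remark}\label{re:ex}
Let $V_0=\lambda|x|^2/2$ with $\lambda>0$, so that $\mu_0$ is Gaussian.
\begin{itemize}
\item[a)] Let $(a,\eta)$ be a random pair in $\R^n\times\R$ with $|a|\le1$ and $|\eta|\le1$. Let $s\in C^5(\R)$ be bounded together with its first five derivatives. The regularized risk of a two-layer network \cite{MMN,NWS,Chizat} is
$$
\frac12\,\mathbb{E}\Big(\int s(a\cdot x)\,d\mu(x)-\eta\Big)^2+\int V_0\,d\mu+\int\rho\log\rho\,dx .
$$
Its gradient corresponds to the monotone kernel $W(x,y)=\mathbb{E}\big[s(a\cdot x)(s(a\cdot y)-\eta)\big]$. The derivatives of $W$ up to order five are bounded in the Hilbert--Schmidt norm, so $\kappa,\Lambda,R,D$ can be chosen to depend only on $\lambda$ and $s$. Accuracy $\varepsilon$ is reached in $O(1)+\log_2\log_2(1/\varepsilon)$ steps, for every $n$ and every such data distribution.
\item[b)] Let $W(x)=\Psi(Ax)$, where $A$ is an $m\times n$ matrix of bounded operator norm and $\Psi(u)=\sum_{i=1}^m\psi_i(u_i)$. Assume that the $\psi_i\in C^5(\R)$ are convex, with uniformly bounded derivatives of orders one to five, as in Bayesian logistic regression. The tensors $\nabla^j\Psi$ are diagonal, and $\nabla^jW(x)=(A^{T})^{\otimes j}\nabla^j\Psi(Ax)$. Hence (A1) and (A2) hold uniformly in $m$ and $n$, with $R=0$, and $D=O(\sqrt m)$. Accuracy $\varepsilon$ is reached in $O(\sqrt m)+\log_2\log_2(1/\varepsilon)$ steps.
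\end{itemize}
\end{remark}

We close the section by showing that the neighborhood in Theorem~\ref{th:local} cannot be described by the Riemannian distance, by the value of the objective, or by the Riemannian norm of the vector field.

\begin{proposition}\label{pr:counter}
Let $n=1$ and $K(x,y)=x^2/2$, so that $\pi$ is the standard Gaussian. There exist measures $\mu$ with smooth positive densities for which $W_2(\mu,\pi)$, the relative entropy and $\|X(\mu)\|_\mu$ are arbitrarily small, while $N_X(\mu)$ is well defined and has an atom. Every further push-forward of $N_X(\mu)$ then has infinite relative entropy, and these push-forwards stay at a positive distance from $\pi$.
\end{proposition}
{\it Proof} Choose $w\in C_c^\infty((0,1))$ with $-1\le w'\le1/2$ and $w'=-1$ on some interval. For $m\ge1$, put $v(x)=w(x-m)$, and define the probability measure $\mu=e^f\pi$ by
$$
f'=\frac{v''-v-xv'}{1-v'} .
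$$
Here $f_\mu=f$ modulo constants, $\K_\mu=0$, and $\Pi_\mu$ is the identity. By \eqref{eq:cov},
$$
\nabla X(\mu)v=-\big(v'+(f'-x)v\big)'+f''v=-v''+v+xv'-f'v'=-f' .
$$
So $v$ solves the Newton equation, and by \eqref{eq:hess} it is the only solution. The map $x+v(x)$ is nondecreasing and constant on an interval. Hence $N_X(\mu)$ has an atom. Every push-forward of $N_X(\mu)$ has an atom of at least the same mass, which gives the last assertion.

The function $f'$ is supported in $[m,m+1]$ and satisfies $|f'|\le cm$, where $c$ depends only on $w$. On $(-\infty,m]$, the density ratio $e^f$ is constant and at most $2$. Therefore
$$
\|X(\mu)\|_\mu^2\le2c^2m^2e^{cm-m^2/2}\longrightarrow0\qquad\text{as }m\to\infty .
$$
By the Gaussian logarithmic Sobolev and transport inequalities \cite{OV}, the relative entropy and $W_2(\mu,\pi)$ tend to zero as well. \qed

\section{Final Remarks}

For the vector fields \eqref{eq:X} satisfying (A1) and (A2), the question raised in \cite{FFY} has the following answer. A nonsingular covariant derivative does not ensure convergence on a ball of the Riemannian distance. It does ensure superlinear convergence in that distance, and quadratic convergence of the log-densities, on a ball of the norm \eqref{eq:norm} whose radius does not depend on the dimension. Unlike the theorem of \cite{FFY}, this result uses higher-order smoothness of the data, and we do not claim that (A1) or the norm \eqref{eq:norm} is optimal.

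The bounds count exact Newton steps. Each step is a linear partial differential equation on $\R^n$, and the cost of solving it approximately is not addressed here. It also remains open whether the term $\sqrt m$ in Remark~\ref{re:ex} is necessary. For product measures the iteration splits into one-dimensional iterations, which suggests that larger neighborhoods of convergence may exist when the interactions are local.

\end{document}
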